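# A short proof of asymptotic normality for the complier causal hazard ratio under dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two-step estimator of the complier causal hazard ratio of Crommen, Beyhum and Van Keilegom (2025). Their proof of asymptotic normality extends a general theorem on semiparametric estimating equations to two nested nuisance functions. We give a direct proof instead. We add to the score a term whose weighted sample mean is exactly zero and which cancels the first-order effect of the baseline hazard. The problem then reduces to a central limit theorem for one weighted average, and the asymptotic variance has a short formula. We also show by example that the normality theorem is false as printed, because the first stage is biased at the boundary of the support. We prove its full conclusion once this bias is removed, under an explicit smoothness condition. The identifiability theorem is proved as stated.

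## 1 Introduction

The estimated effect of a binary treatment $Z$ on a duration $T$ can be distorted in two ways. Subjects may select their own treatment, and they may leave the study at a time $C$ that is related to $T$. Crommen, Beyhum and Van Keilegom (2025), henceforth CBV, handle the first problem with a binary instrument and the second with a copula model for the compliers. Their three theorems state that the model is identified, that a two-step estimator is consistent, and that it is asymptotically normal. The last one supports all inference in the model and carries the technical weight. Our objective is a simpler proof of it. We prove the other two as well and keep their numbering.

Two qualifications should be made at the outset. First, Theorem 3 of CBV cannot be proved exactly as printed, since Proposition 2 below is a counterexample. We therefore add a boundary condition, (C14), which can always be met by using boundary kernels. Second, their smoothness condition (C12) concerns neither derivatives in the baseline hazard nor derivatives of the censoring density, although their variance formula and their score involve both. We replace it by Condition (C12′), which is stronger in these respects. We do not claim that (C12′) is the weakest possible.

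### 1.1 Related literature

Weights that recover complier expectations are due to Abadie (2003) and, in nonnegative form, to Abadie et al. (2002). Kianian et al. (2021) used them in the Cox model under independent censoring, and Wei et al. (2021) estimated them by kernel smoothing. Czado and Van Keilegom (2023) identified an unknown copula parameter from limits at the edge of the support, and Deresa and Van Keilegom (2024) allowed a Cox margin. Our proof of identifiability follows their pattern, with steps also found in Zheng and Klein (1995) and D'Haen et al. (2024). We claim no novelty for it.

Recursive estimators of the baseline hazard were analysed by Zucker (2005) and Dabrowska (2006), and the use of Gronwall's inequality is standard in that literature. CBV extend the theorem of Chen et al. (2003) to two unknown functions, one estimated from the other, and verify its conditions with the weights in a class of smooth functions. The resulting variance is too long for them to print. Our comparison rests on the account in their Section 5, as we have not seen their Supplementary Material.

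Making a score insensitive to a nuisance parameter is an idea of Neyman (1959); see also Newey (1994) and Chernozhukov et al. (2018). Under the independence copula, the regression part of our corrected score is the Cox score residual of Lin and Wei (1989), which Kianian et al. (2021) also use. We treat the first stage by the projection argument of Powell et al. (1989) and Newey and McFadden (1994). Boundary bias and its correction are classical (Gasser et al., 1985).

### 1.2 Approach

The hazard estimator makes the weighted martingale residuals sum to zero at every time. We may therefore subtract from the score the integral of any function $g$ against these residuals, without changing the estimator. One linear differential equation yields a $g$ for which the hazard has no first-order effect. This has three consequences.

(i) The hazard estimator needs only a crude bound. We never expand it in independent terms or differentiate it with respect to the parameter.

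(ii) The two stages separate. The second is analysed for arbitrary data-dependent weights in $[0,1]$, so no smoothness class for the weights and no version of the theorem of Chen et al. (2003) is needed.

(iii) The first stage has to be linearized in one average only, which gives the variance in closed form.

Beyond elementary tools, we use only the textbook fact that bounded monotone functions have few brackets and hence generate Donsker classes.

### 1.3 Outline

Sections 2 to 4 recall the model, its identification and the estimator. Section 5 states the asymptotic results. All proofs are in Sections A to D of the Supplementary Material, which follows.

## 2 The model

Let $W$ be a binary instrument, $X$ a covariate vector, $V=(Z,X^\top)^\top$, and $A$ an administrative censoring time. Put $Y=\min\{T,C,A\}$, $\Delta_1=\mathbb 1(Y=T)$ and $\Delta_2=\mathbb 1(Y=C)$. We observe $n$ independent copies of $O=(S,W)$, where $S=(Y,\Delta_1,\Delta_2,V)$. A star marks a true value.

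### 2.1 Potential outcomes

The latent class $G$ equals $co$ for compliers ($Z=W$), $at$ for always takers and $nt$ for never takers. The instrument satisfies:

- **(A1)** Given $X$, the potential treatments, durations and censoring times are jointly independent of $W$.
- **(A2)** There are no defiers.
- **(A3)** $0<\mathbb P(W=1\mid X)<1$ and $\mathbb P(Z=1\mid W=1,X)>\mathbb P(Z=1\mid W=0,X)$.

### 2.2 Model specification

For compliers with $V=v$, the duration has distribution function
$$F_T(t\mid v)=1-\exp\{-\Lambda(t)e^{v^\top\mu}\},\qquad \mu=(\alpha,\beta^\top)^\top .$$
Here $\Lambda(0)=0$, and $\Lambda$ is strictly increasing with derivative $\lambda$. The complier causal hazard ratio is $e^\alpha$. The censoring time has a parametric distribution $F_{C,\eta}(\cdot\mid v)$, and $(T,C)$ has copula $\mathcal C_\xi$, with partial derivatives $\zeta_{1,\xi}$ and $\zeta_{2,\xi}$. Let $\theta=(\mu,\eta,\xi)$. We assume:

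- **(A4)** $T$, $C$ and $A$ have densities.
- **(A5)** $A$ is independent of $(T,C,V)$, and its law is free of $(\theta,\Lambda)$.
- **(A6)** $\operatorname{Cov}(V)$ is nonsingular.
- **(A7)** For all small $y>0$ and all $v$, both $\Delta_1=1$ and $\Delta_2=1$ have positive probability given $Y=y$, $V=v$, $G=co$.
- **(A8)** For some $\bar\tau>0$, $\mathbb P(Y>\bar\tau\mid V=v,G=co)>0$ for all $v$.

CBV state (A8) for $\min\{T,C\}$ and add that the support of $Y$ extends beyond $\bar\tau$. As in their likelihood and their weighting, (A1) covers $A$ and (A5) holds among compliers. The parameter $\Lambda$ is a function on $[0,\bar\tau]$.

Put $H=1-F_T-F_C+\mathcal C_\xi(F_T,F_C)$. For compliers with $V=v$, the survival function of $Y$ is $H(1-F_A)$, and the sub-densities of observing $T$, $C$ and $A$ are
$$f_1=f_T(1-\zeta_1)(1-F_A),\qquad f_2=f_C(1-\zeta_2)(1-F_A),\qquad f_0=Hf_A, \tag{1}$$
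where $\zeta_k=\zeta_{k,\xi}(F_T,F_C)$.

## 3 Identification

### 3.1 Identifying complier expectations

Let $\pi^*(X)=\mathbb E[W\mid X]$, $\nu^*(S)=\mathbb E[W\mid S]$ and
$$\kappa(\pi,\nu)=1-\frac{Z(1-\nu)}{1-\pi}-\frac{(1-Z)\nu}{\pi},\qquad \kappa^*=\kappa(\pi^*,\nu^*).$$
Under (A1)–(A3), $\kappa^*=\mathbb P(G=co\mid S)$ (Abadie et al., 2002). Indeed, within the classes $at$ and $nt$, $S$ is independent of $W$ given $X$, so the two fractions equal $\mathbb P(G=at\mid S)$ and $\mathbb P(G=nt\mid S)$. We write
$$Qf=\mathbb E[\kappa^*f(S)]=\mathbb P(G=co)\,\mathbb E[f(S)\mid G=co].$$

### 3.2 Identifying the parameters

The conditions of CBV are the following, for all parameter values. Limits are taken as $y\downarrow0$. Since densities are defined almost everywhere, null sets of times are disregarded.

- **(C1)** $f_{C,\eta_1}(y\mid v)/f_{C,\eta_2}(y\mid v)\to1$ for all $v$ if and only if $\eta_1=\eta_2$.
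- **(C2)** $\zeta_1\to0$ and $\zeta_2\to0$ for all $v$.
- **(C3)** If $\lambda_1/\lambda_2\to1$, then $\zeta_{2,\xi_1}(F_{T,\mu,\Lambda_1},F_{C,\eta})/\zeta_{2,\xi_2}(F_{T,\mu,\Lambda_2},F_{C,\eta})\to1$ for all $v$ if and only if $\xi_1=\xi_2$.
- **(C4)** $\mathcal C_\xi$ has a positive density on $(0,1)^2$.

**Theorem 1.** *Assume (A4)–(A8) and (C1)–(C4). If $(\theta_1,\Lambda_1)$ and $(\theta_2,\Lambda_2)$ give the compliers the same law of $(Y,\Delta_1,\Delta_2)$ given $V$, then $\theta_1=\theta_2$ and $\Lambda_1=\Lambda_2$.*

The proof is in Section A.

## 4 Estimation

### 4.1 Estimating the weights

Let $X_c$ collect the $m_c$ continuous covariates. A *stratum* is a value of the discrete coordinates of a regressor. The estimators $\hat\pi$ and $\hat\nu$ are the kernel regressions
$$\sum_j k(s,R_j)W_j\Big/\sum_j k(s,R_j)$$
on $R=X$ and $R=S$, with kernels $K_1,K_2$ and bandwidths $h_1,h_2$. The weight $k(s,s')$ is zero across strata. Within a stratum it is $h^{-q}K\{(s-s')/h\}$, where $q$ is the number of continuous coordinates.

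Unlike CBV, we allow $k(s,\cdot)$ to be modified when $s$ is within $O(h)$ of the boundary, provided it remains $O(h^{-q})$ and vanishes outside an $O(h)$-neighbourhood of $s$. The estimated weight $\tilde\kappa$ is $\hat\kappa=\kappa(\hat\pi,\hat\nu)$ truncated to $[a_{l,n},a_{u,n}]\subset[0,1]$. With $w_i=\tilde\kappa(S_i)$, put
$$Q_nf=n^{-1}\sum_i w_if(S_i),\qquad P_nf=n^{-1}\sum_if(O_i).$$

### 4.2 Estimating the baseline hazard

Let $I(t)=\mathbb 1(Y\le t,\Delta_1=1)$, and let
$$r(t,\theta,c)=\mathbb 1(Y\ge t)\,e^{V^\top\mu}(1-F_T)(1-\zeta_1)/H,$$
evaluated at time $t$ and covariate $V$, with the number $c$ in place of $\Lambda(t)$. This is $\tilde I\exp(\psi)$ in the notation of CBV. Unless indicated, time integrals run over $[0,\bar\tau]$. By (1), in the model with parameter $(\theta,\Lambda)$, every bounded $f$ satisfies
$$\mathbb E\Big[\int f(t)\{dI(t)-r(t,\theta,\Lambda(t))\,d\Lambda(t)\}\,\Big|\,V,G=co\Big]=0. \tag{2}$$
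The forward recursion of CBV is
$$d\hat\Lambda_\theta(t)=\frac{dQ_nI(t)}{Q_nr(t,\theta,\hat\Lambda_\theta(t-))},\qquad\hat\Lambda_\theta(0)=0. \tag{3}$$
The same equation with $Q$ in place of $Q_n$ defines $\Lambda^*_\theta$.

### 4.3 Estimating the parameters

Since $\Lambda$ is estimated on $[0,\bar\tau]$, the likelihood is that of the observation stopped at $\bar Y=\min\{Y,\bar\tau\}$. Its score in $\theta$ depends on $\Lambda$ only through $c=\Lambda(\bar Y)$, and we denote it by $U(\theta,c)$. Put
$$M_n(\theta)=Q_nU(\theta,\hat\Lambda_\theta(\bar Y)),\qquad M(\theta)=QU(\theta,\Lambda^*_\theta(\bar Y)).$$
CBV define $\hat\theta$ as the solution of $M_n(\theta)=0$. We show that a fixed ball $\Theta_1$ around $\theta^*$ contains a solution with probability tending to one. If the solution is unique, it is this one. Otherwise $\hat\theta$ denotes any solution in $\Theta_1$.

## 5 Asymptotic properties

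Let $\Gamma$ be the derivative of $M$ at $\theta^*$. By the chain rule, it is the matrix $\Gamma_\theta$ of CBV. Their regularity conditions are:

- **(C5)** There are finitely many strata. In each, $(Y,X_c)$ is supported on a compact box and has a positive $C^b$ density there. The range of $X$ does not depend on $(Z,\Delta_1,\Delta_2)$.
- **(C6)** $\pi^*$ and $\kappa^*$ are bounded away from 0 and 1.
- **(C7)** $K_1$ and $K_2$ are symmetric, compactly supported $C^d$ kernels of order $b$, with $2d>m_c+1$.
- **(C8)** $\pi^*$ and $\nu^*$ are $C^{d+b}$. In both regressions, $nh^{2q+4d}/(\log n)^2\to\infty$ and $nh^{2b}\to0$.
- **(C9)** $a_{l,n}$ and $1-a_{u,n}$ are $o(n^{-1/2})$.
- **(C10)** $\theta^*$ is interior to a compact parameter space.
- **(C11)** $\lambda^*$ is bounded on $[0,\bar\tau]$.
- **(C12)** $H$, $\zeta_1$ and $\zeta_2$ are $C^2$ in $\theta$, with uniformly bounded second derivatives.
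- **(C13)** $\Gamma$ is nonsingular.

The product form of the support in (C5) and the upper bound on $\kappa^*$ in (C6) are stated in the text of CBV rather than in their list. We also allow $\kappa^*\equiv1$ on whole strata, as happens under one-sided noncompliance.

Subscripts $\theta$ and $c$ on $U$ and $r$ denote partial derivatives, and a star denotes evaluation at the truth, as in $r_c^*(t)=r_c(t,\theta^*,\Lambda^*(t))$. For either regression, let $p_h(s)=\mathbb E\,k(s,R)$, and call $\mathbb E[k(s,R)W]/p_h(s)$ the smoothed regression function, $\pi_h$ or $\nu_h$. The two conditions announced in Section 1 are:

- **(C12′)** There are a closed ball $\Theta_0$ around $\theta^*$ and $\bar c>\Lambda^*(\bar\tau)$ such that, on $\Theta_0\times[0,\bar c]$, $U$ and $r$ are $C^1$ in $(\theta,c)$ and $C^2$ in $c$. Moreover:
  - For $t\le\bar Y$, the functions $r,1/r,r_\theta,r_c,r_{cc}$ are uniformly bounded and continuous in $(t,\theta,c)$. The functions $r^*,r^*_\theta,r^*_c$ have uniformly bounded variation in $t$.
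  - $U,U_\theta,U_c,U_{cc}$ are bounded by some $B(S)\ge1$ with $\mathbb E[B^2\sup_{\Theta_0}\ell_\theta]<\infty$. Here $\ell_\theta$ is the density of the stopped observation under $(\theta,\Lambda^*)$ relative to its law under $(\theta^*,\Lambda^*)$.
- **(C14)** Uniformly up to the boundary, $p_h$ is bounded away from zero in both regressions, $\pi_h-\pi^*=O(h_1^b)$ and $\nu_h-\nu^*=O(h_2^b)$.

Like (C12), Condition (C12′) asks for two derivatives of the likelihood in $\theta$. The second derivative in $c$ gives a quadratic remainder in the nuisance function, which Chen et al. (2003) also require.

Away from the boundary, (C14) follows from (C5), (C7) and (C8) by Taylor's formula. The same computation gives it everywhere if, near the boundary, $k(s,\cdot)$ has integral one and vanishing moments about $s$ of orders $1,\dots,b-1$ *over the box*. Products of the boundary kernels of Gasser et al. (1985) have this property.

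We now define the corrected score. Let $g$ solve
$$g(t)\,Qr^*(t)+\int_t^{\bar\tau}g(s)\,Qr_c^*(s)\,d\Lambda^*(s)=-Q[U_c^*\mathbb 1(Y\ge t)],\qquad 0\le t\le\bar\tau. \tag{4}$$
By (A8) and (C12′), $Qr^*$ is bounded away from zero. So (4) is a linear differential equation with bounded coefficients for the integral term, which vanishes at $\bar\tau$. Hence $g$ exists, is continuous and has bounded variation. Put
$$\varphi(\theta,\Lambda)=U(\theta,\Lambda(\bar Y))-\int g(t)\{dI(t)-r(t,\theta,\Lambda(t-))\,d\Lambda(t)\},\qquad\varphi^*=\varphi(\theta^*,\Lambda^*).$$
By (3), the correction does not change the estimating equations:
$$M_n(\theta)=Q_n\varphi(\theta,\hat\Lambda_\theta),\qquad M(\theta)=Q\varphi(\theta,\Lambda_\theta^*). \tag{5}$$

**Theorem 2.** *Under (A1)–(A8), (C5)–(C11), (C12′) and (C13), $\hat\theta\to\theta^*$ in probability.*

**Theorem 3.** *If (C14) also holds, then*
$$n^{1/2}(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N\big(0,\Gamma^{-1}\Omega(\Gamma^{-1})^\top\big),$$
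*and $\Omega$ is positive definite. Explicitly, $\Omega=\mathbb E[\chi\chi^\top]$ with*
$$\chi=\kappa(\pi^*,W)\,\varphi^*+\mathbb E[\kappa_\pi\varphi^*\mid X]\,(W-\pi^*),$$
*where $\kappa_\pi$ is the derivative of $\kappa$ in $\pi$ at $(\pi^*,\nu^*)$.*

The proofs do not use (C1)–(C4). They also remain valid for bounded kernels and with $d=0$ in (C8), which widens the range of bandwidths. Both theorems follow from a statement about arbitrary weights.

**Proposition 1.** *Assume (A1)–(A8), (C10), (C11), (C12′) and (C13). Let $w_i\in[0,1]$ be any functions of the data such that*
$$\varepsilon_n^2=n^{-1}\sum_i\{w_i-\kappa^*(S_i)\}^2=o_p(1).$$
*Then some fixed ball $\Theta_1$ around $\theta^*$ contains a zero of $M_n$ with probability tending to one. Any such zero satisfies $\hat\theta-\theta^*=O_p(\varepsilon_n+n^{-1/2})$ and*
$$\Gamma(\hat\theta-\theta^*)=-Q_n\varphi^*+O_p(\varepsilon_n^2)+o_p\big(n^{-1/2}+|\hat\theta-\theta^*|\big).$$

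Finally, the boundary condition cannot be dropped.

**Proposition 2.** *There is a model satisfying (A1)–(A8), (C1)–(C13) and (C12′) in which, with unmodified kernels, $n^{1/2}(\hat\eta-\eta^*)\to-\infty$ in probability.*

---

# Supplementary Material

## A Proof of Theorem 1

By (1), $f_0/\{H(1-F_A)\}$ is the hazard rate of $A$, so the two models share $F_A$ on $[0,\bar\tau]$. They therefore share
$$f_C(1-\zeta_2),\qquad f_T(1-\zeta_1)\qquad\text{and}\qquad H.$$
The first two are positive near zero by (A7).

By (C2), the first gives $f_{C,\eta_1}/f_{C,\eta_2}\to1$, so $\eta_1=\eta_2$ by (C1). In the same way, the second gives $\lambda_1/\lambda_2\to e^{v^\top(\mu_2-\mu_1)}$. The left side is free of $v$, so (A6) forces $\mu_1=\mu_2$, and $\lambda_1/\lambda_2\to1$. Cancelling $f_C$ in the first function shows that the models share $\zeta_2$ near zero, so $\xi_1=\xi_2$ by (C3).

Lastly, $H$ is the copula mass of $(F_T,1]\times(F_C,1]$. Since $F_C<1$ on $[0,\bar\tau]$, this mass is strictly decreasing in $F_T$ by (C4). Hence the models share $F_T$, and $\Lambda_1=\Lambda_2$. ∎

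## B Technical lemmas

We write $\lesssim$ for inequality up to a constant and $\|\cdot\|$ for the supremum norm on $[0,\bar\tau]$. Let $\mathcal F$ be the class of nondecreasing functions from $[0,\bar\tau]$ to $[0,\bar c]$. Lemmas 1 to 3 assume the hypotheses of Proposition 1.

A left-continuous function $f$ of bounded variation can be written as $f(t)=\sigma_f([t,\bar\tau])$ for a finite signed measure $\sigma_f$. For right-continuous $F$ of bounded variation with $F(0)=0$, Fubini's theorem gives
$$\int f\,dF=\int F\,d\sigma_f. \tag{6}$$
This applies to $r^*$, $gr^*$, $gr_c^*$ and $gr_\theta^{*\top}$, whose measures have uniformly bounded total variation.

**Lemma 1.** *Let $\sigma$ be a signed measure on $[0,\bar\tau]$ that depends on $S$ and whose total variation $N$ has $\mathbb EN^2<\infty$. Then:*

*(a) $\sup_{f\in\mathcal F}|(Q_n-Q)\int f\,d\sigma|=O_p(\varepsilon_n+n^{-1/2})$.*

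*(b) If $f_n\in\mathcal F$ is random and $\|f_n-\Lambda^*\|=o_p(1)$, then*
$$(Q_n-Q)\int(f_n-\Lambda^*)\,d\sigma=O_p(\varepsilon_n\|f_n-\Lambda^*\|)+o_p(n^{-1/2}).$$

*Proof.* For any finite measure, $\mathcal F$ is covered by $\exp\{O(1/\delta)\}$ brackets of $L^2$-size $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Use the measure $\mathbb E[N|\sigma|]$. A bracket $[l,u]$ for $f$ gives the bracket
$$\Big[\kappa^*\Big(\int l\,d\sigma^+-\int u\,d\sigma^-\Big),\ \kappa^*\Big(\int u\,d\sigma^+-\int l\,d\sigma^-\Big)\Big]$$
for $\kappa^*\int f\,d\sigma$, of $L^2(\mathbb P)$-size at most $\delta$ by the Cauchy–Schwarz inequality. A class with finite bracketing integral is Donsker (van der Vaart, 1998, Theorem 19.5), so its empirical process is bounded in probability and asymptotically $L^2$-equicontinuous. This proves (a) and (b) for the weights $\kappa^*(S_i)$. Passing to the weights $w_i$ changes the average of $\int f\,d\sigma$ by at most $\varepsilon_n\|f\|(P_nN^2)^{1/2}$, for any bounded $f$. ∎

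**Lemma 2.** *There are a ball around $\theta^*$ and $\gamma_n=O_p(\varepsilon_n+n^{-1/2})$ such that, with probability tending to one, for all $\theta$ in the ball,*
$$\|\hat\Lambda_\theta-\Lambda^*\|\lesssim|\theta-\theta^*|+\gamma_n,\qquad\|\Lambda^*_\theta-\Lambda^*\|\lesssim|\theta-\theta^*|.$$
*Moreover, $\hat\Lambda_\theta$ lies in $\mathcal F$, is continuous in $\theta$, and has jumps $\lesssim1/n$.*

*Proof.* Temporarily replace $c$ by $\min\{c,\bar c\}$ in $r$. Since $Q_n\mathbb 1(Y\ge\bar\tau)\to Q\mathbb 1(Y\ge\bar\tau)>0$, the denominators in (3) are bounded away from zero with probability tending to one. This gives continuity in $\theta$ and, as event times are almost surely distinct, the bound on the jumps.

By (2), $d\Lambda^*=dQI/Qr^*$. Thus $D=\hat\Lambda_\theta-\Lambda^*$ satisfies
$$D(t)=\int_0^t\Big\{\frac1{Q_nr(s,\theta,\hat\Lambda_\theta(s-))}-\frac1{Qr^*(s)}\Big\}dQ_nI(s)+(Q_n-Q)\int_0^t\frac{dI}{Qr^*}.$$
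Let $\gamma_n$ be the supremum norm of the last term plus $\|(Q_n-Q)r^*\|$. Lemma 1(a), applied to indicators of half-lines, gives its order. As $r$ is Lipschitz in $(\theta,c)$,
$$|D(t)|\lesssim|\theta-\theta^*|+\gamma_n+\int_0^t|D(s-)|\,dQ_nI(s).$$
Since $Q_nI(\bar\tau)\le1$, Gronwall's inequality gives the first bound. On a small ball it implies $\hat\Lambda_\theta<\bar c$, so the truncation of $c$ never acts. The same argument applies to $Q$, with $\gamma_n=0$. ∎

**Lemma 3.** *Let $J=\partial_\theta\varphi(\theta^*,\Lambda^*)$. There are a vector-valued measure $\sigma$, depending on $S$, with total variation $\lesssim B$, and functions $\varpi_\delta(S)$ with $\mathbb E\varpi_\delta\to0$ as $\delta\to0$, with the following property. Let $\Lambda\in\mathcal F$ be right-continuous, with $\Lambda(0)=0$ and jumps at most $j$, and put $D=\Lambda-\Lambda^*$. Then $Q\int D\,d\sigma=0$. If $\theta\in\Theta_0$ and $|\theta-\theta^*|+\|D\|\le\delta$, then*
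$$\Big|\varphi(\theta,\Lambda)-\varphi^*-J(\theta-\theta^*)-\int D\,d\sigma\Big|\lesssim B(\|D\|^2+j)+\varpi_\delta|\theta-\theta^*|.$$

*Proof.* Expand $U$ and $r$ in $c$, and write $d\Lambda=d\Lambda^*+dD$. This gives
$$\varphi(\theta^*,\Lambda)-\varphi^*=LD+\int gr_c^*\,D(t-)\,dD(t)+O(B\|D\|^2),$$
where
$$LD=U_c^*D(\bar Y)+\int gr_c^*D\,d\Lambda^*+\int gr^*\,dD.$$
The measure $2D(t-)\,dD(t)$ equals $d(D^2)$ minus the squared jumps of $\Lambda$, which sum to at most $\bar cj$. By (6), the middle term is therefore $O(\|D\|^2+j)$. Also by (6), $LD=\int D\,d\sigma$ for a measure $\sigma$ as stated. Writing $D(s)=\int\mathbb 1(t\le s)\,dD(t)$ and using (4),
$$Q\,LD=\int\Big\{Q[U_c^*\mathbb 1(Y\ge t)]+\int_t^{\bar\tau}g\,Qr_c^*\,d\Lambda^*+g(t)\,Qr^*(t)\Big\}dD(t)=0.$$

It remains to move $\theta$. We have
$$\partial_\theta\varphi(\theta,\Lambda)-J=\{U_\theta(\theta,\Lambda(\bar Y))-U_\theta^*\}+\int g\{r_\theta(t,\theta,\Lambda(t-))-r_\theta^*\}^\top d\Lambda+\int gr_\theta^{*\top}dD.$$
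Let $\varpi_\delta$ be $\delta$ plus the moduli of continuity at $\delta$ of $U_\theta$ and $r_\theta$ in $(\theta,c)$, the latter uniformly in $t$. By (6), the display is $O(\varpi_\delta)$, and $\mathbb E\varpi_\delta\to0$ by dominated convergence. Integrate along the segment from $\theta^*$ to $\theta$. ∎

The last lemma concerns the first stage. We write it for $\hat\nu$, but $R$ may be either regressor.

**Lemma 4.** *Assume (C5), (C7) and (C8), and that $p_h$ is bounded away from zero. Then $\max_i|\hat\nu-\nu_h|(R_i)=o_p(n^{-1/4})$, and for every square-integrable $a(O)$,*
$$P_n[a\,(\hat\nu-\nu_h)]=P_n\big[\mathbb E(a\mid R)\,(W-\nu^*)\big]+o_p(n^{-1/2}).$$

*Proof.* Write $\hat\nu-\nu_h=\hat e/\hat p$, where
$$\hat p(s)=n^{-1}\sum_jk(s,R_j),\qquad\hat e(s)=n^{-1}\sum_jk(s,R_j)\{W_j-\nu_h(s)\}.$$
The summands have size and variance $O(h^{-q})$, and those of $\hat e$ are centred. Apply Bernstein's inequality given $O_i$, and then a union bound. Both $\hat e$ and $\hat p-p_h$ are
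$$O_p\big(\{\log n/(nh^q)\}^{1/2}\big)=o_p(n^{-1/4})$$
uniformly over the points $R_i$. This proves the first claim and lets us replace $\hat p$ by $p_h$ in the second.

We are left with $n^{-2}\sum_{i,j}u_{ij}$, where
$$u_{ij}=a(O_i)\,k(R_i,R_j)\{W_j-\nu_h(R_i)\}/p_h(R_i).$$
The diagonal contributes $O_p\{1/(nh^q)\}$. For $i\ne j$, we have $\mathbb E[u_{ij}\mid O_i]=0$ and $\mathbb Eu_{ij}^2\lesssim h^{-q}$. So the terms $u_{ij}-\mathbb E[u_{ij}\mid O_j]$ are centred and uncorrelated across distinct pairs $\{i,j\}$, and they contribute $O_p\{1/(nh^{q/2})\}$. Both contributions are $o_p(n^{-1/2})$.

Let $p$ be the density of $R$, $\bar a=\mathbb E(a\mid R)$ and $\mathcal T_hf=\int f(s)k(s,\cdot)\,ds$. Then
$$\mathbb E[u_{ij}\mid O_j]=W_j\,\mathcal T_h(\bar ap/p_h)(R_j)-\mathcal T_h(\bar ap\nu_h/p_h)(R_j).$$
The operators $\mathcal T_h$ are uniformly bounded on $L^2$, being dominated by convolutions of bounded mass. Also $\mathcal T_hf\to f$ in $L^2$ for continuous $f$ vanishing near the boundary, and hence for all $f\in L^2$. By dominated convergence, the two arguments of $\mathcal T_h$ tend to $\bar a$ and $\bar a\nu^*$ in $L^2$. Thus $\mathbb E[u_{ij}\mid O_j]\to\bar a(R_j)\{W_j-\nu^*(R_j)\}$ in mean square. Both sides are centred, so Chebyshev's inequality completes the proof. ∎

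## C Proofs of the asymptotic results

We first record the usual score identities. Differentiating $\mathbb E[\ell_\theta\mid V,G=co]=1$ and using (2), we get, for $\theta$ near $\theta^*$,
$$\mathbb E[\ell_\theta\,\varphi(\theta,\Lambda^*)\mid V,G=co]=0.$$
Evaluating at $\theta^*$, and differentiating there, yields
$$\mathbb E[\varphi^*\mid V,G=co]=0,\qquad QJ=-Q[\varphi^*U^{*\top}]. \tag{7}$$
The envelope in (C12′) justifies both differentiations.

**Proof of Proposition 1.** Put $e=\theta-\theta^*$. By (5), (7) and Lemmas 2 and 3, $M(\theta)=(QJ)e+o(|e|)$. Hence $\Gamma=QJ$, and $Q_nJ\to\Gamma$ in probability. With $D=\hat\Lambda_\theta-\Lambda^*$, the same results give, whenever $|e|+\|D\|\le\delta$,
$$\Big|M_n(\theta)-Q_n\varphi^*-(Q_nJ)e-(Q_n-Q)\int D\,d\sigma\Big|\lesssim(|e|^2+\gamma_n^2+n^{-1})P_nB+|e|\,P_n\varpi_\delta. \tag{8}$$
Since $Q\varphi^*=0$, we have $Q_n\varphi^*=O_p(\varepsilon_n+n^{-1/2})$. By Lemma 1(a), the term containing $\sigma$ has the same order, uniformly in $\theta$. So on a small enough closed ball $\Theta_1$, with probability tending to one,
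$$|\Gamma^{-1}M_n(\theta)-e|\le\tfrac12|e|+O_p(\varepsilon_n+n^{-1/2})\quad\text{uniformly in }\theta.$$
The continuous map $\theta\mapsto\theta-\Gamma^{-1}M_n(\theta)$ then sends $\Theta_1$ into itself, and Brouwer's theorem provides a zero of $M_n$.

At any zero in $\Theta_1$, the last display gives $|e|=O_p(\varepsilon_n+n^{-1/2})$, and Lemma 2 gives the same order for $\|D\|$. Return to (8). Its right side is now $O_p(\varepsilon_n^2+n^{-1})+o_p(|e|)$, because $\delta$ can be taken arbitrarily small. By Lemma 1(b), the term containing $\sigma$ is $O_p(\varepsilon_n^2)+o_p(n^{-1/2})$. ∎

**Proof of Theorem 2.** Almost surely, the continuous coordinates of $S_1$ are interior to their box. Given $O_1$, the numerators and denominators of $\hat\pi(X_1)$ and $\hat\nu(S_1)$, divided by $n$, have bias $o(1)$ and variance $O\{1/(nh^q)\}$. Hence $\tilde\kappa(S_1)\to\kappa^*(S_1)$ in probability. By bounded convergence,
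$$\mathbb E\varepsilon_n^2=\mathbb E\{\tilde\kappa(S_1)-\kappa^*(S_1)\}^2\to0,$$
and Proposition 1 applies. ∎

**Proof of Theorem 3.** By (C14) and (C8), both smoothing biases are $o(n^{-1/2})$. By Lemma 4, the errors of $\hat\pi$, $\hat\nu$ and hence $\hat\kappa$ are $o_p(n^{-1/4})$, uniformly over the sample.

Where $\kappa^*$ is bounded away from 0 and 1, truncation is inactive with probability tending to one. On a stratum with $\kappa^*\equiv1$, we have $W=Z$ and so $\hat\kappa=1$, and truncation changes the weight by $o(n^{-1/2})$. Thus $\varepsilon_n^2=o_p(n^{-1/2})$. With $\kappa_\nu$ the derivative of $\kappa$ in $\nu$ at $(\pi^*,\nu^*)$, Taylor's formula gives
$$Q_n\varphi^*=P_n\big[\varphi^*\{\kappa^*+\kappa_\nu(\hat\nu-\nu_h)+\kappa_\pi(\hat\pi-\pi_h)\}\big]+o_p(n^{-1/2}).$$
Apply Lemma 4 to each regression. Since $\kappa$ is affine in $\nu$, we have $\kappa^*+\kappa_\nu(W-\nu^*)=\kappa(\pi^*,W)$, and therefore
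$$Q_n\varphi^*=P_n\chi+o_p(n^{-1/2}).$$
Now $\chi$ is square-integrable and $\mathbb E\chi=Q\varphi^*=0$. Proposition 1 and the central limit theorem give the limit law.

For positive definiteness, suppose that $a^\top\chi=0$ almost surely. Among compliers, $W=Z$ and $\kappa(\pi^*,W)=1$, so $a^\top\varphi^*$ is a function of $V$. By the first identity in (7), this function is zero. The second identity then gives $a^\top\Gamma=0$, and $a=0$ by (C13). ∎

## D Proof of Proposition 2

*The model.* Let $X$ and $W$ be Bernoulli$(1/2)$ and let $G$ be uniform on $\{co,at,nt\}$, all independent. Fix a smooth $\psi:[0,1]\to[0,1/2]$ with $\psi(y)=y$ near 0 and $\psi=0$ on $[1/4,1]$. Let $\psi_G=\psi$ for never takers and $\psi_G=0$ otherwise. Put $\Lambda^*(y)=-\frac13\log(1-y)$.

Given $(G,X,W)$, and whatever the treatment, let $T,C,A$ be independent, with hazard rates $(1-\psi_G)\lambda^*$, $(1+\psi_G)\lambda^*$ and $\lambda^*$. Then $Y$ is uniform on $(0,1)$ and independent of $(G,X,W)$.

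Specify the independence copula, $F_{C,\eta}(c)=1-(1-c)^{\eta/3}$ and $\bar\tau=1/2$, so that $(\alpha^*,\beta^*,\eta^*)=(0,0,1)$. Take $a_{l,n}=1-a_{u,n}=1/n$, $h_1=h_2=h=n^{-1/7}$ and
$$K(u)=\tfrac{105}{64}(1-u^2)^2(1-3u^2)\,\mathbb 1(|u|\le1).$$

*The conditions.* On $\{Z=0,\Delta_2=1\}$, the sub-density of $Y$ is $(3+2\psi)/18$, and
$$\nu^*=\frac{1+\psi}{3+2\psi},\qquad\kappa^*=\frac1{3+2\psi}.$$
On $\{Z=0,\Delta_1=1\}$, the same holds with $-\psi$ in place of $\psi$. In the other strata, the density and $\nu^*$ are constant and $\kappa^*=1/3$. As $\pi^*=1/2$, Conditions (C5)–(C8) hold with $m_c=0$, $d=1$ and $b=4$.

Conditions (C1)–(C4) hold because $f_{C,\eta}(0)=\eta/3$, $\zeta_1=F_C$ and $\zeta_2=F_T$. With $\bar\Delta_k=\Delta_k\mathbb 1(Y\le\bar\tau)$,
$$r=\mathbb 1(Y\ge t)e^{V^\top\mu},\qquad U=\big(V(\bar\Delta_1-ce^{V^\top\mu}),\ \bar\Delta_2/\eta+\tfrac13\log(1-\bar Y)\big).$$
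This gives (C12′) and $\Gamma=-\frac1{72}\operatorname{diag}(1,1,4)$. The remaining assumptions are immediate.

*The bias.* The equation for $\eta$ has the single solution
$$\hat\eta-1=Q_na\big/Q_n\Lambda^*(\bar Y),\qquad a=\bar\Delta_2-\Lambda^*(\bar Y).$$
Here $Qa=0$, and the denominator has a positive limit.

For $0\le\rho\le1$, let $k_j(\rho)=\int_{-\rho}^1u^jK(u)\,du$. The function $k_0$ increases from $1/2$ on $[0,1/\sqrt3]$ and then decreases to 1. So $p_h$ is bounded away from zero, $\nu_h-\nu^*=O(h)$, and Lemma 4 applies. Since $\hat\pi=1/2+O_p(n^{-1/2})$, truncation is inactive with probability tending to one, and
$$Q_na=2\,\mathbb E[(2Z-1)\,a\,(\nu_h-\nu^*)]+O_p(n^{-1/2}).$$

The difference $\nu_h-\nu^*$ vanishes near $y=1$ and in the strata where $\nu^*$ is constant. It is $O(h^4)$ on $[h,1-h]$. At $y=\rho h$ with $\rho\le1$, we have $a=\Delta_2+O(h)$. On $\{Z=0,\Delta_2=1\}$, the sub-density at zero is $1/6$ and the slope of $\nu^*$ is $1/9$, so
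$$(\nu_h-\nu^*)(\rho h)=\frac h9\,\frac{k_1(\rho)}{k_0(\rho)}+O(h^2).$$
It follows that
$$Q_na=-\frac{h^2}{27}\int_0^1\frac{k_1}{k_0}\,d\rho+O(h^3)+O_p(n^{-1/2}).$$

Direct integration gives $k_1(\rho)=\frac{35}{512}(1-\rho^2)^3(1-9\rho^2)$. This has integral zero over $[0,1]$, and it is positive before $1/3$ and negative after. Since $k_0(1/3)=0.954\ldots<1$, the function $1/k_0-1/k_0(1/3)$ has the same sign pattern. Hence
$$\int_0^1\frac{k_1}{k_0}\,d\rho=\int_0^1k_1\Big\{\frac1{k_0}-\frac1{k_0(1/3)}\Big\}d\rho>0.$$
As $n^{1/2}h^2=n^{3/14}\to\infty$, we conclude that $n^{1/2}(\hat\eta-1)\to-\infty$ in probability. ∎
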